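# Lot-sizing in supply networks with an emission constraint: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncapacitated lot-sizing in an acyclic network of facilities, under one hard constraint on total emissions. Costs and emissions are concave, piecewise linear and explicitly given. Fix a network and a set $H$ of facilities, and let the holding emissions outside $H$ be fixed-plus-linear. Assuming $\mathcal P\ne\mathcal{NP}$, we determine for every such choice whether there is a fully polynomial time approximation scheme (FPTAS). If every facility downstream of $H$ has a single supplier, we give an FPTAS that never exceeds the emission cap. In all other cases, deciding feasibility is $\mathcal{NP}$-hard, and no FPTAS exists even if a feasible plan is given and the objective only counts the shipments on one link. The smallest hard network consists of a warehouse and a retailer that can also be supplied directly. The result also classifies the classic problem without emissions: with concave piecewise linear costs, trees are the only fixed networks on which it is polynomially solvable. If the cap may be exceeded by a factor $1+\varepsilon$, every fixed network admits an approximation scheme. For trees, we give an FPTAS that allows any number of facilities, provided that only a fixed number of them face demand.

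## 1 Introduction

The emissions of a product arise along its whole route through plants, warehouses and vehicles. A cap on these emissions therefore ties together decisions at several locations. Benjaafar et al. (2013) formulated lot-sizing models with such caps for single firms and serial supply chains, and Absi et al. (2013) and Romeijn et al. (2014) studied the complexity of single-facility variants.

Retel Helmrich et al. (2012) consider one facility with concave costs, concave emissions and one global cap. They prove $\mathcal{NP}$-hardness, show that one period with double-sourcing suffices, and derive an FPTAS that respects the cap. They close with two suggestions. One is to treat production–distribution systems. The other is that their technique should carry over to more problems in which a capacity constraint is added to a problem with a polynomial dynamic programme.

In this paper, we determine how far these suggestions can be taken for fixed networks with concave piecewise linear functions. We assume a single product and no capacities, lead times or backlogging. The answer depends on one feature: whether a facility that has economies of scale in its holding *emissions*, beyond a fixed charge, lies upstream of a facility with two suppliers. If no such facility exists, there is an FPTAS, for all costs in our class. Otherwise, feasibility is $\mathcal{NP}$-hard. So, unless $\mathcal P=\mathcal{NP}$, these problem classes have an FPTAS precisely when their feasibility can be decided efficiently. A polynomial dynamic programme for the costs is not enough: we rule out an FPTAS even when minimising costs is trivial and a feasible plan is known.

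The classification has a consequence for lot-sizing without emissions. Zangwill (1969) solved serial systems with concave costs by dynamic programming, and Veinott (1969) treated distribution trees. Erickson et al. (1987) covered further classes of concave-cost flows. He et al. (2015) and Ahmed et al. (2016) classified flows on grids, in which no link bypasses a stage. We show that the tree case cannot be enlarged: on every fixed network that is not a tree, the problem is $\mathcal{NP}$-hard. When the network is part of the input, hardness is already known for joint replenishment (Arkin et al., 1989). This is why we fix either the network or the number of facilities with demand. We are not aware of an earlier approximation scheme for multi-facility lot-sizing with concave emissions and a hard cap.

We use several known ideas. A concave constraint can be handled on the edges of a polytope (Hillestad and Jacobsen, 1980), which is the principle behind the double-sourcing theorem of Retel Helmrich et al. Our reduction realises a half-product function, whose minimisation is hard by Badics and Boros (1998). Our recursion for trees extends that of Dreyfus and Wagner (1971) and Erickson et al. (1987), and budgets are rounded as in Hassin (1992). The new elements are the encoding of half-products by a single warehouse, and a dynamic programme that describes one part of a network by unit prices and the other part by quantities. Together, these two cover all cases.

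Section 2 defines the problem and states the results. Section 3 proves hardness, Section 4 derives structural properties, and Section 5 presents the algorithms. Section 6 concludes.

## 2 Problem definition

A *supply network* is an acyclic directed graph, possibly with parallel arcs. Its $N$ vertices are called *facilities* and its arcs *links*. Every facility can be reached from a *source* $0$. Parallel links model alternative modes of production or transport. Facility $i$ is a *supplier* of $j$ if there is a link from $i$ to $j$. Facility $j$ is *downstream* of $i$ if $j\neq i$ and $j$ can be reached from $i$. The network is a *tree* if every facility other than the source has exactly one supplier.

For a horizon of $T$ periods, let $(V,A)$ be the time-expanded network. It has a node $(i,t)$ for each facility $i$ and period $t$, a copy of each link in each period, and a holding arc from $(i,t)$ to $(i,t+1)$ for $t<T$. Node $v$ has an integer demand $d_v\ge0$, and there is no demand at the source. Nodes with $d_v>0$ are *demand nodes*. The total demand $D>0$ is available at $s=(0,1)$, and holding goods at the source has neither costs nor emissions. A *plan* is a nonnegative flow $x$ from $s$ that delivers exactly $d_v$ to each node $v$.

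Each arc $a$ has a cost function $c_a$ and an emission function $\hat c_a$. These vanish at $0$, and for $q>0$ they are given by

$$c_a(q)=\min_{(K,p)}\,(K+pq),\qquad \hat c_a(q)=\min_{(\hat K,\hat p)}\,(\hat K+\hat pq).$$

The minima are over explicit lists of pairs of nonnegative integers, which we call *pieces*. A function with one piece is *fixed-plus-linear*. All these functions are concave, nondecreasing, subadditive and lower semicontinuous. They also satisfy $c_a(\gamma q)\le\gamma c_a(q)$ for $\gamma\ge1$.

Given an integer cap $\hat C$, the problem is

$$\min\ F(x)=\sum_{a\in A}c_a(x_a)\qquad\text{s.t.}\quad \hat F(x)=\sum_{a\in A}\hat c_a(x_a)\le\hat C,\quad x\text{ is a plan.}\tag{1}$$

We call it PDEC (Production–Distribution with an Emission Constraint). Its optimal value is $opt$ and its input length is $n$. An FPTAS must return, for every feasible instance, a plan with $\hat F(x)\le\hat C$ and $F(x)\le(1+\varepsilon)opt$, in time polynomial in $n$ and $1/\varepsilon$.

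The plans form a polytope. The support of a plan $x$ is connected, so the smallest face that contains $x$ has dimension

$$\sum_{v}\bigl(\deg^-_x(v)-1\bigr).\tag{2}$$

Here $\deg_x^-(v)$ counts the arcs entering $v$ with positive flow, and the sum is over the nodes with positive inflow. Hence the vertices are the *tree plans*, in which every node has at most one such arc. Tree plans are integral, and in a tree plan every demand node has a unique *route* from $s$. A concave function attains its minimum over all plans at a tree plan (Zangwill, 1968).

Fix a supply network $\mathcal G$ and a set $H$ of facilities other than the source. Let PDEC$(\mathcal G,H)$ consist of the instances on $\mathcal G$ whose holding emissions outside $H$ are fixed-plus-linear. The costs and the link emissions are not restricted further. We call $(\mathcal G,H)$ *single-supplied* if every facility downstream of a facility in $H$ has exactly one supplier.

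**Theorem 1** *Let $\mathcal G$ and $H$ be fixed.*

*(a) If $(\mathcal G,H)$ is single-supplied, then PDEC$(\mathcal G,H)$ has an FPTAS, and the minimum of $\hat F$ over all plans can be computed in polynomial time.*

*(b) Otherwise, deciding feasibility of PDEC$(\mathcal G,H)$ is $\mathcal{NP}$-hard. Moreover, unless $\mathcal P=\mathcal{NP}$, there is no FPTAS even if there are no set-up emissions, a feasible plan is given, and $F$ is the number of periods in which one particular link is used.*

*(c) In both cases, for a feasible instance, a plan with $\hat F(x)\le(1+\varepsilon)\hat C$ and $F(x)\le(1+\varepsilon)opt$ can be found in time polynomial in $n$ and $1/\varepsilon$.*

Taking $H=\emptyset$ shows that every fixed network has an FPTAS if all holding emissions are fixed-plus-linear. The other extreme gives the following result for the classic problem.

**Corollary 2** *On a fixed supply network, minimising $F$ over all plans takes polynomial time if the network is a tree, and is $\mathcal{NP}$-hard otherwise.*

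**Proof** Apply the statements about $\hat F$ in Theorem 1 to $F$, with $H$ the set of all facilities other than the source. If some facility has two suppliers, then one of them is in $H$. So $(\mathcal G,H)$ is single-supplied if and only if $\mathcal G$ is a tree. □

The degree of the polynomials in Theorem 1 depends on $\mathcal G$. For trees, it needs to depend only on the number of facilities with demand.

**Theorem 3** *If the supply network is a tree that is part of the input, and at most $R$ facilities have positive demand, then PDEC has an approximation scheme that respects the cap and runs in time $(T+1)^{\mathcal O(R)}\,\mathrm{poly}(n,1/\varepsilon)$.*

In particular, there is an FPTAS for serial supply chains with any number of echelons and demand at the last echelon.

## 3 Complexity results

The reduction lets the stock at one warehouse record a partial sum of the retailer's later decisions. A holding function with two pieces then multiplies this sum by the current decision. Adding up these products gives a *convex* square, although every function in the instance is concave.

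**Proof of Theorem 1(b)** There are a facility $w\in H$ and a facility $r$ downstream of $w$ with at least two suppliers. Let $P$ be a path from $w$ to $r$ with as few links as possible, and let $\ell$ be its last link. Only one facility on $P$ is a supplier of $r$, as otherwise $P$ could be shortened. Hence there is a link $\ell'$ into $r$ from a facility $u$ that is not on $P$. Possibly $u$ is the source.

We reduce from SUBSET SUM. Given are positive integers $b_1,\dots,b_m$ with sum $W$, and an integer $B$ with $1\le B\le W$. The question is whether some $y\in\{0,1\}^m$ satisfies $\sum_jb_jy_j=B$. Define

$$\Delta=2W,\qquad \theta_j=(m-j)\Delta+W,\qquad \Lambda=\sum_{j=1}^m2b_j\theta_j,\qquad \beta_j=b_j^2+2(W-B)b_j .$$

Note that $\Lambda\ge B^2$.

Let $T=2m$. Only $r$ has demand, namely $b_j$ in period $2j-1$ and $\Delta$ in period $2j$. Using $\ell$ costs $1$ in every period, and there are no other costs. The cap is $\hat C=(m+1)\Lambda-B^2$. The emissions are as follows.

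| Arc | Emissions for quantity $q$ |
|---|---|
| $\ell'$ in period $2j-1$ | $\Lambda q/b_j$ |
| holding at $r$ after period $2j-1$ | $(\Lambda+\beta_j)q/\Delta$ |
| holding at $w$ after period $2j-1$ | $2b_j\min\{q,\theta_j\}$ |
| holding at $w$ after an even period | $0$ |
| holding at $u$ and at the source | $0$ |
| links of $P$, in every period | $0$ |
| links not entering $r$, in period 1 | $0$ |
| all other arcs (*blocked* arcs) | $(3m+1)\Lambda q$ |

The emission data can be made integer by multiplying them, and the cap, by $\Delta\prod_jb_j$. We work with the unscaled numbers. Only the holding emissions at $w$ are nonlinear.

Consider a plan without flow on blocked arcs. Facilities $w$ and $u$ can be stocked freely in period 1. After that, $w$ receives nothing and ships only along $P$, and the interior facilities of $P$ hold no stock. Therefore the stock at $w$ after period $t$ equals the total quantity shipped over $\ell$ in later periods.

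Facility $r$ holds no stock after an even period. In a tree plan, its two demands in periods $2j-1$ and $2j$ are thus served in one of four ways. The last column below excludes the holding emissions at $w$.

| Period $2j-1$ | Period $2j$ | Costs | Emissions |
|---|---|---|---|
| over $\ell$ | from stock | $1$ | $\Lambda+\beta_j$ |
| over $\ell'$ | over $\ell$ | $1$ | $\Lambda$ |
| over $\ell$ | over $\ell$ | $2$ | $0$ |
| over $\ell'$ | from stock | $0$ | at least $4\Lambda$ |

The last entry uses $b_j+\Delta\ge3b_j$. Choosing the third row for every $j$ gives emissions of at most $\Lambda\le\hat C$, so a feasible plan is known.

Call a plan *proper* if it avoids the blocked arcs and uses the first or second row for every $j$. Set $y_j=1$ for the first row and $y_j=0$ for the second. Every $y\in\{0,1\}^m$ occurs in this way. Write $X=\sum_jb_jy_j$ and $X_j=\sum_{i>j}b_iy_i$. The stock at $w$ after period $2j-1$ is

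$$(1-y_j)\Delta+(m-j)\Delta+X_j .$$

It is at most $\theta_j$ if $y_j=1$, and at least $\theta_j$ if $y_j=0$. Its emissions are therefore $2b_j\theta_j+2b_jy_j(X_j-W)$. Since $X^2=\sum_jy_j(b_j^2+2b_jX_j)$, a proper plan has $F=m$ and

$$\hat F=m\Lambda+\Lambda+\sum_jy_j\bigl(\beta_j+2b_jX_j-2Wb_j\bigr)=\hat C+(X-B)^2.\tag{3}$$

Let $\Phi=2\Lambda F+\hat F$. We claim that the following statements are equivalent:

1. the answer to SUBSET SUM is positive;
2. some plan has $F\le m$ and $\hat F\le\hat C$;
3. some plan has $\Phi\le(3m+1)\Lambda-B^2$.

Statement 1 implies statement 2 by (3), and statement 2 clearly implies statement 3.

Suppose that statement 3 holds. Since $\Phi$ is concave, it holds for a tree plan. This plan is integral, so it uses no blocked arc. Each of the first two rows contributes at least $3\Lambda$ to $\Phi$, and each of the last two at least $4\Lambda$. Hence the plan is proper. By (3), $\Phi=(3m+1)\Lambda-B^2+(X-B)^2$, which forces $X=B$. This proves the claim.

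The function $F$ is integer-valued, so an FPTAS with $\varepsilon=1/(2m)$ would decide statement 2. Statement 3 is the feasibility question for the instance of PDEC$(\mathcal G,H)$ with emission function $\Phi$. □

The smallest instance of this construction has three links: from the source to $w$, from $w$ to $r$, and from the source to $r$.

## 4 Structural properties

The first property holds in every supply network. Let $M$ be $2$ plus $D$ times the sum of all emission slopes $\hat p$ in the input.

**Lemma 4** *A feasible instance has an optimal plan $x=\alpha x'+(1-\alpha)x''$, where $x'$ and $x''$ are tree plans and one of the following holds.*

*(i) $\alpha=0$ and $x'=x''$.*

*(ii) $1/M\le\alpha\le1/2$, and exactly one node $z$ is entered by more than one arc with positive flow in $x$. There are two such arcs, and $x'$ and $x''$ are the two tree plans that remain in the support of $x$ after deleting one of them.*

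**Proof** An optimal plan $x^\circ$ exists by compactness and lower semicontinuity. For each arc in its support, choose a cost piece and an emission piece that attain the minima at $x_a^\circ$. Summing these pieces gives affine functions $F^\circ$ and $\hat F^\circ$. On the face of plans whose support lies in that of $x^\circ$, we have $F^\circ\ge F$ and $\hat F^\circ\ge\hat F$, with equality at $x^\circ$.

Intersect this face with the half-space $\hat F^\circ\le\hat C$, and let $x$ be a vertex of the intersection that minimises $F^\circ$. Then $x$ is optimal for (1). If $x$ is a vertex of the face, we are in case (i).

Otherwise, $x$ lies inside an edge $[x',x'']$ on which $\hat F^\circ$ is not constant, and $\hat F^\circ(x)=\hat C$. Name the endpoints so that $\alpha\le1/2$. Then

$$\alpha=\frac{\hat C-\hat F^\circ(x'')}{\hat F^\circ(x')-\hat F^\circ(x'')}$$

is a positive ratio of integers whose denominator is at most $M$ in absolute value. Hence $\alpha\ge1/M$.

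By (2), one node has two entering arcs with positive flow, and all other nodes have at most one. Deleting either arc leaves a tree plan in the edge. These two plans are distinct, so they are its endpoints. □

From now on, we assume that $1/\varepsilon$ is a positive integer. Define

$$\Gamma=\{0\}\cup\bigl\{(1+i\varepsilon)2^{-j}:\ i=0,\dots,1/\varepsilon,\ \ j=2,\dots,\lceil\log_2M\rceil+1\bigr\}.$$

The next lemma discretises $\alpha$ without increasing the emissions.

**Lemma 5** *A feasible instance has a feasible plan with costs at most $(1+\varepsilon)opt$ that has the form in Lemma 4, except that the bounds on $\alpha$ are replaced by $\alpha\in\Gamma$.*

**Proof** Only case (ii) needs attention. There are positive $\alpha^-,\alpha^+\in\Gamma$ with $\alpha^-\le\alpha\le\alpha^+$ and $\alpha^+-\alpha^-\le\varepsilon\alpha\le\varepsilon(1-\alpha)$. The function $\hat F$ is concave along the edge, so replacing $\alpha$ by one of these two values does not increase it. The weights of $x'$ and $x''$ each grow by a factor of at most $1+\varepsilon$. The same then holds for every arc flow, and hence for $F$. □

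Call a set of demand nodes a *block set* if, at every facility, its periods are consecutive among the periods with positive demand. Let $\mathcal B$ be the family of block sets, including the empty set. If $R$ facilities have demand, then $|\mathcal B|\le(T+1)^{2R}$. For a tree plan, let $S(v)$ be the set of demand nodes whose route contains $v$. The following is the familiar nestedness property of serial systems.

**Lemma 6** *Suppose that every facility downstream of $i$ has exactly one supplier. Then, in every tree plan, $S(i,\tau)$ is a block set for every period $\tau$.*

**Proof** Let $r$ be $i$ or a facility downstream of $i$. All routes to $r$ end with the same sequence of facilities $i=i_0,\dots,i_L=r$. Suppose that the route to demand node $(r,t)$ stays at $i_k$ from period $e_k(t)$ to period $o_k(t)$. Then $o_L(t)=t$ and $o_{k-1}(t)=e_k(t)$.

Let $t<t'$ be periods with demand at $r$, and suppose that $o_k(t)\le o_k(t')$. If $e_k(t)>e_k(t')$, then the first route enters node $(i_k,e_k(t))$ over a link, and the second enters it over a holding arc. This is impossible in a tree plan. By downward induction on $k$, all $e_k$ and $o_k$ are nondecreasing in $t$. The periods $t$ with $e_0(t)\le\tau\le o_0(t)$ are therefore consecutive. □

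## 5 Algorithms

Both algorithms enumerate $\alpha\in\Gamma$ and build a finite recursion that contains the plan of Lemma 5. Each loses a constant number of factors $1+\varepsilon$, which is remedied by rescaling $\varepsilon$.

### 5.1 Recursions with a cap

A *recursion* consists of ordered states and of rules. Each rule belongs to a state, has nonnegative cost and emission charges, and refers to at most two earlier states. A *derivation* of a state consists of one of its rules, together with derivations of the states to which that rule refers. Its charges are the sums of the charges of the rules used. In our applications, all derivations have polynomial size. We need the following standard fact.

**Lemma 7** *Suppose that a given state has a derivation with emission charge at most $\hat C$ and cost charge $z^*$, which uses rules with positive costs at most $L$ times. Then a derivation with emission charge at most $\hat C$ and cost charge at most $(1+\varepsilon)z^*$ can be found in time polynomial in the size of the recursion, $L$ and $1/\varepsilon$.*

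**Proof** Try every possible value $\kappa$ of the largest cost of a rule in that derivation. If $\kappa=0$, delete all rules with positive costs and minimise the emissions.

Otherwise, round all costs up to multiples of $\varepsilon\kappa/L$. The derivation now costs at most $z^*+\varepsilon\kappa\le(1+\varepsilon)z^*$, which is at most $L^2/\varepsilon+L$ such units. For every state and every budget up to this number, compute the minimum emission charge by trying all rules and all divisions of the remaining budget. Take the smallest budget for which the given state meets the cap. Finally, keep the cheapest result over all $\kappa$. □

### 5.2 FPTAS for fixed networks

Let $(\mathcal G,H)$ be single-supplied. Call a facility *outer* if it is in $H$ or downstream of $H$, and *inner* otherwise. A node has the type of its facility, and an arc has the type of its head. The tail of an inner arc is always inner.

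The two parts need different descriptions. By Lemma 6, the flow on an outer arc in a tree plan belongs to the polynomially large set

$$Q=\Bigl\{\textstyle\sum_{v\in S}d_v:\ S\in\mathcal B\Bigr\}.$$

The flows on inner arcs can take exponentially many values. For these arcs, we record the costs and emissions *per unit* along a route instead.

A *mode* of an inner arc is a choice of one cost piece $(K,p)$ and one emission piece $(\hat K,\hat p)$. Let $b$ be the smallest integer with $2^{1-b}\le\varepsilon/(2|V|)$. For an integer $y\ge0$, let $\operatorname{round}(y)$ be $y$ rounded up to an integer with at most $b$ significant binary digits. A path has fewer than $|V|$ arcs. So adding up slopes along a path, and rounding after every step, inflates their sum by a factor of at most

$$\Bigl(1+\frac{\varepsilon}{2|V|}\Bigr)^{|V|}\le1+\varepsilon.\tag{4}$$

Fix $\alpha\in\Gamma$, and put $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$. We construct two plans $x^1$ and $x^2$ simultaneously. A state at the end of period $t$ specifies the following, for each $k\in\{1,2\}$:

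- for each inner facility, either no label or a label $(\pi^k,\hat\pi^k)$ of unit costs and unit emissions;
- for each outer facility, an inventory level in $Q$.

Initially, there are no labels and no inventories. The inventories after period $T$ must be zero. A transition through period $t$ consists of three decisions.

1. Every inner arc whose head lies in period $t$ is either closed or opened in one mode.
2. For each $k$, the inner nodes of period $t$ are processed in topological order. Node $s$ has label $(0,0)$. Any other node either stays unlabelled or selects an open entering arc whose tail has a label $(\pi,\hat\pi)$. In the latter case, it receives the label $(\operatorname{round}(\pi+p),\ \hat\pi+\hat p)$, where $p$ and $\hat p$ are the slopes of the arc's mode.
3. For each $k$, every outer link in period $t$ and every outer holding arc leaving period $t$ receives a flow $x_a^k\in Q$. These flows must satisfy the balance equations at the outer nodes of period $t$.

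For an inner node $v$ of period $t$, define its *withdrawal* $o_v^k$ as $d_v$ plus the flow of $x^k$ on the outer links leaving $v$. We require that $v$ has a label for $k$ whenever $o^k_v>0$. The cost charge of the transition is

$$\sum_{a\text{ opened}}K_a+\sum_{k=1}^2\alpha_k\sum_{v}\pi_v^k\,o_v^k+\sum_{a\text{ in step 3}}c_a\bigl(\alpha_1x_a^1+\alpha_2x_a^2\bigr).\tag{5}$$

Its emission charge is the same expression with $\hat K_a$, $\hat\pi_v^k$ and $\hat c_a$.

The transitions are the rules of a recursion, to which we add one final state that refers to all states after period $T$. We apply Lemma 7 with $L=T$ for each $\alpha\in\Gamma$, and return the cheapest plan found.

**Correctness of the approximation**

Take any sequence of transitions. For each $k$, send $o_v^k$ units from $s$ to each inner node $v$ along the selected arcs. Together with the outer flows, this gives a plan $x^k$. Summing over routes shows that

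$$\sum_{a\text{ inner}}\hat p_ax_a^k=\sum_v\hat\pi_v^ko_v^k,\qquad \sum_{a\text{ inner}}p_ax_a^k\le\sum_v\pi_v^ko_v^k\le(1+\varepsilon)\sum_{a\text{ inner}}p_ax_a^k,\tag{6}$$

where the last inequality is (4). The plan $\alpha_1x^1+\alpha_2x^2$ uses no closed arc, and every piece is an upper bound on its function. Hence its true costs and emissions do not exceed the total charges.

Conversely, let $x=\alpha x'+(1-\alpha)x''$ be the plan of Lemma 5. Open each inner arc with $x_a>0$ in a mode whose pieces attain the minima at $x_a$. Select the entering arcs and the outer flows from $x'$ for $k=1$, and from $x''$ for $k=2$. The outer flows lie in $Q$ by Lemma 6.

By (6), this sequence has emission charge exactly $\hat F(x)\le\hat C$, and cost charge at most $(1+\varepsilon)F(x)$. The algorithm therefore returns a feasible plan with costs at most $(1+\varepsilon)^3opt$.

**Running time**

We generate only reachable states. A cost label is an integer of $\mathcal O(n)$ bits with at most $b$ significant digits, so it has $\mathcal O(n|V|/\varepsilon)$ possible values.

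The emission labels are not rounded. However, a path to an inner node visits only inner facilities, whose holding arcs have a single emission piece. The emission label is thus determined by the links on the path, their periods and their emission pieces. There are fewer than $N$ such links, so each node has at most $(n+1)^N$ possible emission labels.

Furthermore, $|Q|\le(T+1)^{2N}$ and $|\Gamma|=\mathcal O(n/\varepsilon)$. For a fixed network, every state and every transition has a constant number of components. The recursion therefore has size polynomial in $n$ and $1/\varepsilon$.

To minimise $\hat F$ exactly, take $\alpha=0$ and minimise the emission charge of the recursion. As above, every tree plan is represented with its exact emissions, and no plan is undercharged. This proves Theorem 1(a). □

### 5.3 Approximation with a relaxed cap

**Proof of Theorem 1(c)** Declare all facilities inner, and round the emission labels in the same way as the cost labels. Both kinds of label now have polynomially many values, whatever the number of pieces on the holding arcs.

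The charges remain upper bounds on the true costs and emissions. By (4), the plan of Lemma 5 is represented with emission charge at most $(1+\varepsilon)\hat C$ and cost charge at most $(1+\varepsilon)^2opt$. Apply Lemma 7 with the cap $(1+\varepsilon)\hat C$. □

### 5.4 FPTAS for trees of arbitrary size

The recursion in Section 5.2 has a state component for every facility. To prove Theorem 3, we recurse over sets of demands instead. We treat the double-sourcing node of Lemma 4 as two artificial customers.

Enumerate a node $z$, a nonempty set $Z\in\mathcal B$ and a positive $\alpha\in\Gamma$. For a set $S$, let $d(S)$ denote its total demand. Create two *tokens* $z'$ and $z''$, both located at $z$, with demands $\alpha\,d(Z)$ and $(1-\alpha)\,d(Z)$.

A nonempty set is *admissible* if it belongs to $\mathcal B$, or if it equals $(S\setminus Z)\cup Y$ for some $S\in\mathcal B$ and $Y\subseteq\{z',z''\}$. The state $(v,S)$, with $S$ admissible, represents delivering the demands in $S$ from node $v$. It has the following rules.

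1. If $S$ consists of one demand node or token, located at $v$, stop without a charge.
2. For an arc $a=(v,v')$, charge $c_a(d(S))$ and $\hat c_a(d(S))$, and refer to $(v',S)$.
3. For a partition of $S$ into admissible sets $S_1$ and $S_2$, refer to $(v,S_1)$ and $(v,S_2)$ without a charge.

Ordering the states by $|S|$, and then in reverse topological order of $v$, makes this a recursion.

Let $\mathcal D$ be the set of all demand nodes. The final state has two rules, both without a charge. The first refers to $(s,\mathcal D)$. The second refers to both $\bigl(s,(\mathcal D\setminus Z)\cup\{z',z''\}\bigr)$ and $(z,Z)$. We apply Lemma 7 with $L=|A|$ to each triple $(z,Z,\alpha)$, and return the cheapest plan found.

**Correctness of the approximation**

Adding up the flows in a derivation gives a plan, because the two tokens together bring $d(Z)$ units to $z$. By subadditivity, the true costs and emissions of this plan do not exceed the charges.

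It remains to represent the plan of Lemma 5 with its exact costs and emissions. First consider a tree plan and a node $v$. Call the leaving arcs of $v$ with positive flow, and its own demand, the *outlets* of $v$. We claim that the demand nodes served through any set of outlets form a block set.

Fix a facility $r$. Since the supply network is a tree, at most two outlets serve demand at $r$. One is the holding arc, and the other is either a link or the demand of $v$ itself. Parallel links have the same head, so at most one of them is used. Each of these outlets alone serves consecutive demands at $r$, by Lemma 6 applied to its head or because it is a single demand. Together, they serve the part of $S(v)$ at $r$, which is also consecutive. This proves the claim.

A tree plan is therefore represented by splitting off the outlets of each node one at a time. Every arc is then charged once, with its full flow. This settles case (i) of Lemma 4.

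In case (ii), let $z$ be the node with two entering arcs. Let $Z$ consist of the demand nodes reachable from $z$ in the support, including $z$ if it has demand. Then $Z=S(z)$ in both $x'$ and $x''$, so $Z\in\mathcal B$. The two tree plans agree on the routes to $\mathcal D\setminus Z$, and on the routes from $z$ to $Z$. The latter give a derivation of $(z,Z)$ as above.

Send token $z'$ along the path to $z$ in $x'$, and token $z''$ along the path to $z$ in $x''$. Consider a node that is not reachable from $z$ in the support, and any set of its outlets in $x$. Apart from tokens, these outlets serve $S\setminus Z$, where $S$ is the block set that they serve in $x'$. So all sets that arise when we split off outlets are admissible. Again, every arc is charged once, with its full flow. The algorithm thus returns a feasible plan with costs at most $(1+\varepsilon)^2opt$.

**Running time**

There are at most $|V||\mathcal B||\Gamma|$ triples. Each gives a recursion with $\mathcal O(|V||\mathcal B|^2+|A||\mathcal B|)$ rules. Since $|\mathcal B|\le(T+1)^{2R}$, Theorem 3 follows. □

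## 6 Conclusions & further research

We have classified uncapacitated lot-sizing with a hard emission cap on all fixed supply networks, for explicitly given concave piecewise linear functions. Unless $\mathcal P=\mathcal{NP}$, an FPTAS exists if and only if no facility with general concave holding emissions lies upstream of a facility with two suppliers. The form of the costs plays no role in this criterion. Where the criterion fails, the difficulty lies in meeting the cap exactly, since a tolerance of $1+\varepsilon$ restores approximability. Without emissions, the same construction shows that the polynomial algorithms for trees do not extend to any other fixed network.

The results have limitations. The degrees of our polynomials grow with the network, or with $R$, and we have not tested the algorithms computationally. The reduction uses large numbers and time-varying data, so it says nothing about stationary instances. Finally, Section 5.2 relies on each link having polynomially many emission pieces, and therefore does not cover smooth link emissions such as square roots.

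Two further questions seem worthwhile. The first is whether the hard networks admit a polynomial time approximation scheme when there are no set-up emissions. The second is whether there is an FPTAS for many retailers and a fixed horizon, when a common supplier has concave emissions.
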